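\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\topt}{t_{\mathrm{opt}}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Hopping-Only Krylov Break Times\\ from the Connes Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The off-diagonal Lanczos coefficients $b_j$ certify a time window in which an $m$-dimensional Krylov truncation reproduces the survival amplitude. Matsuura, Kawamura, Salfi and Iso showed that, for hoppings bounded above and away from zero, this window is asymptotically at least $\tau_m=\sum_{j<m}1/b_j$. We determine the longest window that the hoppings alone can certify. For arbitrary positive hoppings and a fixed tolerance $0<\epsilon<1$, it is
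\[
 2d_m+O_\epsilon(S_m),\qquad S_m=\Big(\sum_{j<m}b_j^{-3}\Big)^{1/3},
\]
where $d_m$ is the Connes distance between sites $0$ and $m$ of the Jacobi chain. No diagonal makes the truncation fail earlier, and we construct a diagonal, depending on $m$ and $\epsilon$, that makes it fail by then. A variational formula extends the result to tolerances that shrink with $m$.
The ratio $2d_m/\tau_m$ always lies between one and two. It tends to one exactly when the total variation of $1/b_j$ is $o(\tau_m)$, and it approaches two on strongly dimerized chains. On long chains with weak, bounded, i.i.d.\ hopping disorder of strength $\sigma$, it exceeds one by an amount of order $\sigma^{4/3}$.
The same distance solves a control problem. When $d_m/S_m$ is large, the shortest time in which unrestricted on-site fields can carry a particle across the chain, with any fixed fidelity in $(0,1)$, is $d_m+O(S_m)$. Static fields achieve this time.
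\end{abstract}

\section{Introduction}\label{sec:intro}

The Lanczos recursion turns a Hamiltonian $H$ and a probe state $|v_0\rangle$ into a nearest-neighbor chain, described by a Jacobi operator $J$ with real diagonal $\alpha_j$ and hoppings $b_j>0$. A computation keeps only the block $J_m$ on the sites $0,\dots,m-1$. It therefore needs a rule that says when this block stops describing the dynamics. The relevant error is
\[
 \varDelta(t)=A(t)-A_m(t),\qquad A(t)=\langle0|\e^{-\ii tJ}|0\rangle,\qquad A_m(t)=\langle0|\e^{-\ii tJ_m}|0\rangle ,
\]
and the break time is $t_\ast(m;\epsilon)=\inf\{t\ge0\colon|\varDelta(t)|>\epsilon\}$.

Matsuura, Kawamura, Salfi and Iso~\cite{MKSI} gave a rule that reads only the hoppings. If $0<\inf b_j\le\sup b_j<\infty$, then at fixed tolerance
\begin{equation}\label{eq:MKSI}
 t_\ast(m;\epsilon)\ge\tau_m[1-o(1)],\qquad \tau_m=\sum_{j<m}\frac1{b_j}.
\end{equation}
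How much more could any rule of this kind promise? Such a rule must hold for every diagonal, which leads to the following quantity.

\begin{definition}[Optimal certified time]
For $b_0,\dots,b_{m-1}>0$, let $\topt(m;\epsilon)$ be the infimum of $t_\ast(m;\epsilon)$ over all self-adjoint Jacobi operators, finite or half-infinite, whose first $m$ hoppings are these numbers.
\end{definition}

Our main result is that, for every $m\ge1$, all positive hoppings and $0<\epsilon<1$,
\begin{equation}\label{eq:main}
 |\topt(m;\epsilon)-2d_m|\le C_\epsilon S_m,\qquad S_m=\Big(\sum_{j<m}b_j^{-3}\Big)^{1/3}.
\end{equation}
The constant depends on $\epsilon$ only, and
\begin{equation}\label{eq:connes}
 d_m=\max\{\varphi_m-\varphi_0\colon\varphi\text{ real and diagonal},\ \|[J_{m+1},\varphi]\|\le1\}
\end{equation}
is Connes' spectral distance~\cite{Connes}. For the profiles of~\cite{MKSI}, $d_m$ is of order $m$ and $S_m$ is of order $m^{1/3}$. One half of~\eqref{eq:main} improves~\eqref{eq:MKSI}, by a factor that can be arbitrarily close to two. The other half is a construction showing that no further improvement is possible beyond the scale $S_m$. The constructed diagonal depends on $m$ and $\epsilon$, and its entries can be large.

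The distance $d_m$ arises because adjacent bonds share a site. To carry current at its full speed, a bond needs equal densities at its two ends, and two adjacent bonds with different hoppings ask for different densities. The sum $\tau_m$ ignores this conflict, while $d_m$ is the cost of the best compromise. We show that static on-site energies can realize that compromise. They can even transfer a particle from site $0$ to site $m$, with any fixed fidelity below one, in time $d_m+O(S_m)$, provided $d_m/S_m$ is large. Time-dependent on-site energies gain at most $O(S_m)$.

\paragraph{Relation to previous work.}
A priori bounds for the Krylov exponential are classical~\cite{HochbruckLubich}, and the view of the truncation error as an echo on the chain is due to Ruffinelli et al.~\cite{Ruffinelli}. The closest work is~\cite{MKSI}, whose bound is carried over to operator Krylov chains in~\cite{QKL}. Its discussion of saturation concerns particular fixed chains and is not used here. Martinez-Azcona et al.~\cite{Martinez} obtained another hopping-only estimate, $|\langle m|\e^{-\ii tJ}|0\rangle|\le b_0\cdots b_{m-1}t^m/m!$. At a fixed threshold it certifies an arrival time of about $m/(\e b)$ on the uniform chain, and a bounded time when $b_j=j+1$. The optimal values turn out to be about $m/(2b)$ and $\frac12\log m$.

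The Connes distance on a path was computed for uniform weights in~\cite{BLS} and for general weights in~\cite{Besnard,CLPS}. It has been used to measure the spreading of discrete-time quantum walks~\cite{Trabelsi}. Exponential weights go back to Combes and Thomas~\cite{CombesThomas}, and Davies~\cite{Davies} related them to noncommutative metrics on graphs. Our one-way bound is an instance of that method. We also use chain sequences~\cite{WallWetzel} and Weyl disks~\cite{Akhiezer}. What is new is the round-trip estimate with no prefactor growing in time, and the matching constructions in the time domain for every hopping profile.

For state transfer, Yung~\cite{Yung} found the speed limit of perfect transfer when the couplings may be engineered. Murphy et al.~\cite{Murphy} studied time-dependent fields on a uniform chain numerically. Apollaro et al.~\cite{Apollaro} obtained fast high-fidelity transfer by changing a few boundary couplings of a uniform chain. Here all couplings are prescribed and arbitrary. Our construction borrows the idea of a time-symmetric emitted pulse from Cirac et al.~\cite{Cirac}.

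Section~\ref{sec:jacobi} describes the distance and its dual form. Section~\ref{sec:bounds} gives the error bounds, and Section~\ref{sec:saturation} shows that they are attained. Section~\ref{sec:compare} compares $2d_m$ with $\tau_m$. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss stopping rules and conclude. The proofs are in the appendices.

\section{Jacobi chain and Connes distance}\label{sec:jacobi}

This section introduces two variational problems. The maximization will produce error bounds, and the minimization will produce the chains that attain them. We write $a_j=1/b_j$ for $0\le j<m$ and set $a_{-1}=a_m=0$. The subscript $m$ on $d_m,\tau_m,S_m$ and $\Gamma_m$ is dropped when it is fixed.

For $f\in[0,\infty)^m$, let $X_f$ be the symmetric tridiagonal matrix on the sites $0,\dots,m$ with zero diagonal and off-diagonal entries $b_jf_j$. Put $\mathcal B=\{f\colon\|X_f\|\le1\}$. Every $f\in\mathcal B$ has $f_j\le a_j$. The commutator in~\eqref{eq:connes} is unitarily equivalent to $\ii X_f$ with $f_j=|\varphi_{j+1}-\varphi_j|$, so $d_m=\max_{\mathcal B}\sum_jf_j$. For $\eta>0$ define
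\begin{equation}\label{eq:Gamma}
 \Gamma_m(\eta)=\max_{f\in\mathcal B}\sum_{j<m}\arsinh(\eta f_j).
\end{equation}
Since $y-y^3/6\le\arsinh y\le y$ for $y\ge0$,
\begin{equation}\label{eq:cubic}
 \eta d-\tfrac16\eta^3S^3\le\Gamma(\eta)\le\eta d .
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
The set $\mathcal B$ consists of the vectors
\begin{equation}\label{eq:chain}
 f_j=a_j\sqrt{(1-g_j)g_{j+1}},\qquad g_0,\dots,g_m\in[0,1].
\end{equation}
Moreover, with positive variables and one constraint for each bond $0\le j<m$,
\begin{align}
 2d_m&=\min\Big\{\sum_{j=0}^mp_j\colon p_jp_{j+1}\ge a_j^2\Big\},\label{eq:primald}\\
 2\Gamma_m(\eta)&=\min\Big\{\sum_{j=0}^mx_j\colon(\e^{x_j}-1)(1-\e^{-x_{j+1}})\ge\eta^2a_j^2\Big\}.\label{eq:primal}
\end{align}
\end{lemma}

We call a vector \emph{admissible} if it satisfies the relevant constraints. Equation~\eqref{eq:primald} has a direct meaning. A stationary wave $\psi$ carrying unit current obeys $2b_j|\psi_j||\psi_{j+1}|\ge1$, so $p_j=2|\psi_j|^2$ is admissible. Thus $d_m$ is the least probability that the chain must store per unit current, that is, the least dwell time.

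\section{One-way and round-trip bounds with optimal weights}\label{sec:bounds}

The aim of this section is to bound the propagator and the truncation error by the same function $\Gamma_m$. No upper or lower bound on the hoppings is assumed.

\begin{theorem}[Hopping-only bounds]\label{thm:bounds}
Let $\eta>0$ and $t\ge0$. Every self-adjoint Jacobi operator with first hoppings $b_0,\dots,b_{m-1}$ satisfies
\begin{equation}\label{eq:round}
 |\varDelta(t)|\le4\,\e^{\eta t-2\Gamma_m(\eta)}.
\end{equation}
On a finite chain whose real diagonal is any locally integrable function of time, the propagator $U(t)$ satisfies
\begin{equation}\label{eq:oneway}
 |\langle m|U(t)|0\rangle|\le\e^{\eta t-\Gamma_m(\eta)}.
\end{equation}
\end{theorem}

The choice $g_j\equiv\frac12$ in~\eqref{eq:chain} turns~\eqref{eq:oneway} into the Agmon-type bound of~\cite[Appendix~A]{MKSI}. The Duhamel argument of that paper puts a factor $b_{m-1}t$ in front of the round-trip exponential. To obtain~\eqref{eq:round} we work with Laplace transforms instead. The transforms of $A$ and $A_m$ lie in one Weyl disk, and~\eqref{eq:primal} bounds the hyperbolic radius of this disk at every frequency. The details are in Appendix~\ref{app:bounds}.

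With $L=\log(4/\epsilon)$, the window certified by~\eqref{eq:round} has length
\begin{equation}\label{eq:T}
 T_m(\epsilon)=\sup_{\eta>0}\frac{2\Gamma_m(\eta)-L}{\eta}.
\end{equation}

\section{Saturation by a static diagonal}\label{sec:saturation}

This section shows that the light cone of Theorem~\ref{thm:bounds} is reached for every hopping profile. We treat the break time first and one-way transfer second.

\subsection{The break time}

\begin{theorem}[Optimal certified time]\label{thm:opt}
Let $m\ge1$ and $b_0,\dots,b_{m-1}>0$ be arbitrary, and put $L=\log(4/\epsilon)$.
\begin{enumerate}
\item[(i)] For $0<\epsilon<1$,
\[
 2d_m-\big(\tfrac94\big)^{1/3}S_mL^{2/3}\le T_m(\epsilon)\le\topt(m;\epsilon)\le2d_m+\frac{13\,S_m}{1-\epsilon}\log\frac4{1-\epsilon}.
\]
\item[(ii)] There is an absolute constant $C$ such that, for $0<\epsilon\le\frac12$,
\[
 T_m(\epsilon)\le\topt(m;\epsilon)\le T_m(\epsilon)+CS_mL^{1/6}\log L .
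\]
\end{enumerate}
The upper bounds are achieved by matrices on the sites $0,\dots,m$. They remain true if the later hoppings $b_m,b_{m+1},\dots$ are also prescribed.
\end{theorem}

Part (ii) allows the tolerance to depend on $m$. For example, if the hoppings are bounded above and away from zero and $\epsilon=\e^{-\kappa m}$ with $\kappa>0$ fixed, it determines $\topt$ to within $O(\sqrt m\log m)$.

The proof is in Appendix~\ref{app:saturation}. Every admissible vector in~\eqref{eq:primal} is realized by a real diagonal, and a small change of the minimizer gives a chain with
\begin{equation}\label{eq:extremal}
 \eta\Big|\int_0^\infty\e^{-\eta t}\varDelta(t)\,\dd t\Big|\ge\e^{-2\Gamma_m(\eta)}.
\end{equation}
By Theorem~\ref{thm:bounds}, early times contribute too little to this integral. Late times are suppressed by the exponential. The error must therefore exceed the tolerance close to the edge of the cone.

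\subsection{State transfer}

\begin{theorem}[Optimal transfer time]\label{thm:transfer}
Fix $0<\nu<1$, and consider the chain on the sites $0,\dots,m$ with arbitrary positive hoppings.
\begin{enumerate}
\item[(i)] If some real, possibly time-dependent, diagonal gives $|\langle m|U(t)|0\rangle|\ge\nu$ at a time $t\ge0$, then
\[
 t\ge d_m-\big(\tfrac98\big)^{1/3}S_m\big(\log(1/\nu)\big)^{2/3}.
\]
\item[(ii)] There is a constant $C_\nu$, depending only on $\nu$, with the following property. If $d_m\ge C_\nu S_m$, then some static real diagonal gives $|\langle m|\e^{-\ii tJ}|0\rangle|\ge\nu$ at a time $0\le t\le d_m+C_\nu S_m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. The middle of the chain is tuned to be optimal at one point of the Laplace half-plane. The maximum principle then forces it to act as a reflectionless delay line. A fixed number of sites at each end emit and absorb a nearly time-symmetric pulse.

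\section{Comparison with the transport time}\label{sec:compare}

We now measure how much is gained over~\eqref{eq:MKSI}. The answer is governed by the total variation
\[
 W_m=\frac12\sum_{j=0}^m|a_j-a_{j-1}|\le\tau_m .
\]

\begin{proposition}[Size of the improvement]\label{prop:compare}
For all positive hoppings,
\[
 \tau_m+\frac{W_m^2}{4\tau_m}\le2d_m\le\tau_m+W_m\le2\tau_m .
\]
\end{proposition}

Consider an infinite profile in which no single bond dominates, meaning $\max_{j<m}a_j=o(\tau_m)$. Then $S_m\le(\max_{j<m}a_j)^{2/3}\tau_m^{1/3}=o(\tau_m)$, so $\topt/(2d_m)\to1$ for each fixed $\epsilon\in(0,1)$. Hence~\eqref{eq:MKSI} extends to all such profiles, and no hopping-only rule can beat it asymptotically by more than a factor of two. It is asymptotically optimal if and only if $W_m=o(\tau_m)$. Four examples follow.

\paragraph{Dimerized chains.}
Let the hoppings alternate as $b,b',b,b',\dots$ with $b<b'$. The constant $p_j=1/b$ is admissible, and each weak bond forces $p_{2k}+p_{2k+1}\ge2/b$. Thus $m/b\le2d_m\le(m+1)/b$, and at fixed tolerance
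\[
 \frac{\topt}{\tau_m}\longrightarrow\frac{2b'}{b+b'} .
\]
Every ratio in $(1,2)$ occurs. In particular, a positive lower bound on the hoppings does not imply $t_\ast\simeq\tau_m$: on these chains that relation fails for every diagonal.

\paragraph{Uniform chains.}
For $b_j=b$, constant test vectors in~\eqref{eq:Gamma} and~\eqref{eq:primal} give
\[
 m\arsinh(\eta/2b)\le\Gamma_m(\eta)\le(m+1)\arsinh(\eta/2b).
\]
Insert these in~\eqref{eq:T} and expand to third order. When $L\to\infty$ and $L/m\to0$, Theorem~\ref{thm:opt}(ii) yields
\[
 \topt=\frac mb-[1+o(1)]\Big(\frac9{32}\Big)^{1/3}\frac{m^{1/3}L^{2/3}}b .
\]
In this regime the Airy constant $(9/32)^{1/3}$ of~\cite{MKSI} is therefore the best possible, while the logarithm $\log(b\tau_m/\epsilon)$ found there can be replaced by $\log(1/\epsilon)$.

\paragraph{Growing hoppings.}
If $b_j=(j+1)^\kappa$ with $\kappa>\frac13$, then $W_m=1$ and $S_m$ is bounded. Hence $\topt=\tau_m+O(1)$ at fixed tolerance. Linear growth gives $\topt=\log m+O(1)$.

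\paragraph{Weak disorder.}
For random hoppings the gain is larger than second order in the disorder strength.

\begin{proposition}[The exponent $4/3$]\label{prop:disorder}
Let $a_j=\e^{\sigma\xi_j}$, where the $\xi_j\in[-1,1]$ are i.i.d., centered and not constant. There are $c,C,\sigma_0>0$, depending on their law, such that for each $0<\sigma\le\sigma_0$, almost surely,
\[
 1+c\sigma^{4/3}\le\liminf_{m\to\infty}\frac{2d_m}{\tau_m}\le\limsup_{m\to\infty}\frac{2d_m}{\tau_m}\le1+C\sigma^{4/3}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:compare}.

\section{Implications for Krylov stopping rules}\label{sec:discussion}

To reach a target time $t$ with tolerance $\epsilon$, it suffices to run the recursion until $T_m(\epsilon)>t$. The function $\Gamma_m$ is the value of a convex program in $m+1$ variables. This program need not be solved exactly, since every choice of $g$ in~\eqref{eq:chain} gives a valid certificate.

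Extrapolating the chain beyond the computed coefficients does not help in the worst case. Take a matrix from Theorem~\ref{thm:opt}, and a second one that differs from it only by a very large $\alpha_m$. The amplitude of the second tends to $A_m$ as $\alpha_m\to\infty$. The two matrices share $J_m$ and $b_{m-1}$, yet their amplitudes differ by more than $\epsilon$ by the time $2d_m+O_\epsilon(S_m)$. Any prediction from these data then errs by more than $\epsilon/2$ for one of them.

The scope of the optimality statement is a worst case over diagonals. A particular chain, for instance one with zero diagonal, may stay accurate much longer than $\topt$. A rule that also reads the $\alpha_j$ can exploit this. We do not claim that a single infinite chain is extremal for all $m$.

\section{Conclusion}\label{sec:conclusion}

Up to the Airy scale $S_m$, the best hopping-only break time at a fixed tolerance below one is twice the Connes distance. When $d_m$ is large compared with $S_m$, the distance itself is the shortest time for high-fidelity transfer under on-site control, to the same accuracy. The additive transport time gives the correct leading term for slowly varying hoppings and can miss up to a factor of two for rough ones. The construction uses the one-dimensional geometry, and we leave open its analogue for block Lanczos chains and for graphs with cycles.

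\appendix

\section{Proof of the duality and of the error bounds}\label{app:bounds}

This appendix proves Lemma~\ref{lem:dual} and Theorem~\ref{thm:bounds}. It also sets up the continued fraction used in both constructions.

\subsection{Duality}

We first recall the chain-sequence argument~\cite{WallWetzel}. If $f$ has the form~\eqref{eq:chain}, then
\[
 2b_jf_j|u_ju_{j+1}|\le(1-g_j)|u_j|^2+g_{j+1}|u_{j+1}|^2
\]
for every vector $u$. Summing over $j$ gives $\|X_f\|\le1$. Conversely, if $\|X_f\|<1$, the Cholesky pivots of $1-X_f$ are $\pi_0=1$ and $\pi_{j+1}=1-(b_jf_j)^2/\pi_j$, and they lie in $(0,1]$. Then $g_j=1-\pi_j$ gives~\eqref{eq:chain}. The case $\|X_f\|=1$ follows by scaling and compactness.

Next let $x$ be admissible and let $f$ be given by~\eqref{eq:chain}. Put $U_j=(1-g_j)(\e^{x_j}-1)$ and $V_j=g_j(1-\e^{-x_j})$. Then
\[
 \e^{x_j}=\frac{1+U_j}{1-V_j},\qquad U_jV_{j+1}\ge\eta^2f_j^2 .
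\]
For $U\ge0$ and $0\le V<1$,
\[
 \sinh^2\Big(\frac12\log\frac{1+U}{1-V}\Big)=\frac{(U+V)^2}{4(1+U)(1-V)}=UV+\frac{(U-V-2UV)^2}{4(1+U)(1-V)}\ge UV .
\]
Dropping two nonnegative boundary terms, we obtain
\[
 \sum_{j=0}^mx_j\ge\sum_{j<m}\log\frac{1+U_j}{1-V_{j+1}}\ge2\sum_{j<m}\arsinh(\eta f_j).
\]

For equality, take a minimizer $x$. It exists because the admissible set has compact sublevel sets. After taking logarithms the constraints are concave and strictly feasible, so there are Lagrange multipliers $\mu_j\ge0$. With $\mu_{-1}=\mu_m=0$, stationarity reads
\[
 \e^{x_j}(1-\mu_j)=1+\mu_{j-1}.
\]
Hence $\mu_j<1$, $\mu_{j-1}+\mu_j>0$, and $\sum_jx_j=2\sum_j\artanh\mu_j$. If $\mu_j>0$, the $j$th constraint is active, which means
\[
 (\mu_{j-1}+\mu_j)(\mu_j+\mu_{j+1})=\eta^2a_j^2(1-\mu_j^2).
\]
Choose $g_j=\mu_{j-1}/(\mu_{j-1}+\mu_j)$. Then $\eta f_j=\mu_j/\sqrt{1-\mu_j^2}$, and this also holds when $\mu_j=0$. Thus $\arsinh(\eta f_j)=\artanh\mu_j$, which proves~\eqref{eq:primal}.

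For~\eqref{eq:primald}, admissibility gives $\sum_jp_j\ge\sum_{j<m}[(1-g_j)p_j+g_{j+1}p_{j+1}]\ge2\sum_jf_j$. At a minimizer, the multipliers of the logarithmic constraints satisfy $p_j=\mu_{j-1}+\mu_j$. The same choice of $g$ gives $f_j=\mu_j$, so equality holds. \qed

\subsection{The continued fraction}

Let $\mathbb H=\{z\colon\re z>0\}$ and $s=\eta+\ii\omega\in\mathbb H$. For a \emph{load} $y\in\overline{\mathbb H}\cup\{\infty\}$ define
\begin{equation}\label{eq:cf}
 z_m=s+\ii\alpha_m+y,\qquad z_j=s+\ii\alpha_j+\frac{b_j^2}{z_{j+1}},\qquad\Phi(y)=\frac1{z_0}.
\end{equation}
Hats denote Laplace transforms, so $\hat A(s)=\langle0|(s+\ii J)^{-1}|0\rangle$. Taking Schur complements shows that $\hat A_m(s)=\Phi(\infty)$ and $\hat A(s)=\Phi(y)$. Here $y$ is $b_m^2$ times the $(m+1,m+1)$ entry of the corresponding resolvent of the sites beyond $m$. It has $\re y\ge0$, and $y=0$ if the chain ends at $m$.

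The map $\Phi$ is a M\"obius transformation. Since $z_0$ is finite and $\re z_0\ge\eta$, it sends $\overline{\mathbb H}\cup\{\infty\}$ onto a closed disk inside $\mathbb H$, the Weyl disk. For $y\in\mathbb H$ define $x_j>0$ by
\begin{equation}\label{eq:xj}
 \e^{-x_j}=1-\frac\eta{\re z_j}.
\end{equation}

\begin{lemma}\label{lem:cf}
(a) The vector~\eqref{eq:xj} is admissible in~\eqref{eq:primal}, and
\[
 \frac{|\Phi'(y)|\re y}{\re\Phi(y)}=\e^{-(x_0+\dots+x_m)}.
\]
(b) Every admissible vector arises in this way at $s=\eta$, from some real diagonal, with $z_0$ real and with the real load $y=\eta/(\e^{x_m}-1)$.
\end{lemma}

\begin{proof}
Admissibility is the inequality
\begin{equation}\label{eq:adm}
 \frac\eta{\e^{x_j}-1}=\re\frac{b_j^2}{z_{j+1}}\le\frac{b_j^2}{\re z_{j+1}}=\frac{b_j^2(1-\e^{-x_{j+1}})}\eta .
\end{equation}
The maps $z\mapsto b^2/z$ and imaginary translations preserve the hyperbolic metric $|\dd z|/\re z$. Adding $\eta$ at site $j$ multiplies this metric by $(\re z_j-\eta)/\re z_j=\e^{-x_j}$. This proves (a).

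For (b), fix the real parts of the $z_j$ by~\eqref{eq:xj} and set $\im z_0=0$. As $\im z_{j+1}$ varies, $\re(b_j^2/z_{j+1})$ takes every value in $(0,b_j^2/\re z_{j+1}]$. By admissibility we can choose it so that the first equality in~\eqref{eq:adm} holds. The real parts of~\eqref{eq:cf} are then satisfied, and the imaginary parts define the $\alpha_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}

Write the Weyl disk as $\{w\colon|w-c|\le r|w+\bar c|\}$, with $c\in\mathbb H$ and $0<r<1$. In unit-disk coordinates centered at $\Phi^{-1}(c)$ and at $c$, the map $\Phi$ is a rotation followed by multiplication by $r$. So $r$ is its hyperbolic derivative at $\Phi^{-1}(c)$. Lemmas~\ref{lem:dual} and~\ref{lem:cf}(a) give $r\le\e^{-2\Gamma(\eta)}$.

Two points $w,w'$ of the disk are at hyperbolic distance $\delta\le4\artanh r$, and
\[
 \frac{|w-w'|}{2\sqrt{\re w\re w'}}=\sinh\frac\delta2\le\frac{2r}{1-r^2}\le\frac1{\sinh2\Gamma(\eta)} .
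\]
Therefore, on the whole line $\re s=\eta$,
\[
 |\hat\varDelta(s)|\le\frac{\re\hat A(s)+\re\hat A_m(s)}{\sinh2\Gamma(\eta)} .
\]
Each term in the numerator is a Poisson integral of a probability measure, and its integral over $\omega$ equals $\pi$. Extended by zero to $t<0$, the function $\e^{-\eta t}\varDelta(t)$ is continuous and integrable. Fourier inversion gives $|\varDelta(t)|\le\e^{\eta t}/\sinh2\Gamma(\eta)$. This implies~\eqref{eq:round} when $\e^{-2\Gamma(\eta)}\le\frac12$. Otherwise~\eqref{eq:round} follows from $|\varDelta|\le2$.

For~\eqref{eq:oneway}, let $f$ be optimal in~\eqref{eq:Gamma}, and let $F$ be diagonal with $F_j=\sum_{k<\min(j,m)}\arsinh(\eta f_k)$. The imaginary part of $\e^FJ\e^{-F}$ does not involve the diagonal of $J$. Up to a diagonal unitary it equals $\eta X_f\oplus0$. Gr\"onwall's inequality gives $\|\e^FU(t)|0\rangle\|\le\e^{\eta t}$, and $F_m=\Gamma(\eta)$. \qed

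\section{Saturation of the break-time bound}\label{app:saturation}

This appendix proves Theorem~\ref{thm:opt}. The inequality $T_m\le\topt$ is immediate from~\eqref{eq:round}. By~\eqref{eq:cubic},
\[
 T_m\ge2d-\min_{\eta>0}\Big(\frac{\eta^2S^3}3+\frac L\eta\Big)=2d-\big(\tfrac94\big)^{1/3}SL^{2/3}.
\]
It remains to prove the upper bounds.

\subsection{The extremal chain}

Fix $\eta>0$. Take a minimizer in~\eqref{eq:primal} and add $\log2$ to $x_0$, which preserves admissibility. Realize the result by Lemma~\ref{lem:cf}(b). At the load $y$ of that lemma, the hyperbolic derivative is $\frac12\e^{-2\Gamma(\eta)}$, and $\Phi(y)=(1-\e^{-x_0})/\eta\ge1/(2\eta)$. By the Schwarz lemma, the Euclidean radius of the Weyl disk is at least
\[
 2|\Phi'(y)|\re y\ge\frac{\e^{-2\Gamma(\eta)}}{2\eta}.
\]
The boundary point diametrically opposite to $\hat A_m(\eta)=\Phi(\infty)$ is $\Phi(\ii\beta)$ for some real $\beta$. Add $\beta$ to $\alpha_m$ and end the chain at site $m$. This leaves $A_m$ unchanged and gives $\hat A(\eta)=\Phi(\ii\beta)$, which proves~\eqref{eq:extremal}.

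If later hoppings are prescribed, attach them and let $\alpha_{m+1}\to\infty$. The load tends to zero for every $s$. The spectral measures then converge weakly, so $A(t)$ converges for every $t$. A strict inequality $|\varDelta(t)|>\epsilon$ therefore persists, and the upper bounds below are unaffected.

\subsection{Fixed tolerance}

Put $\theta=(1-\epsilon)/13$ and use the extremal chain for $\eta=\theta/S$. Equations~\eqref{eq:round} and~\eqref{eq:cubic}, with parameter $1/S$, give $|\varDelta(t)|\le6\,\e^{(t-2d)/S}$. We may assume $t_\ast>2d$. Split the integral in~\eqref{eq:extremal} at $2d$ and at $t_\ast$. On the last two pieces, $|\varDelta|$ is at most $\epsilon$ and $2$, respectively. Since $\Gamma(\eta)\le\eta d$,
\[
 1\le\e^{2\eta d}\,\eta\int_0^\infty\e^{-\eta t}|\varDelta(t)|\,\dd t\le\frac{6\theta}{1-\theta}+\epsilon+2\e^{-\eta(t_\ast-2d)} .
\]
The first term on the right is at most $(1-\epsilon)/2$. Hence $t_\ast$ is finite and $\eta(t_\ast-2d)\le\log\frac4{1-\epsilon}$. This proves (i).

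\subsection{Small tolerance}

Fix $I\ge4$, and let $\eta$ maximize $(2\Gamma(\eta)-I)/\eta$. A maximizer exists because $\Gamma$ is continuous, vanishes as $\eta\to0$ and grows logarithmically. Let $f$ be optimal in~\eqref{eq:Gamma} for this $\eta$, and put
\[
 y_j=\eta f_j,\qquad\lambda(u)=2\sum_j\arsinh(uy_j),\qquad t_0=\lambda'(1)/\eta .
\]
Then $\lambda(u)\le2\Gamma(u\eta)$, with equality at $u=1$. So $u=1$ maximizes $(\lambda(u)-I)/u$, and
\[
 I=\lambda(1)-\lambda'(1)=2\sum_j\int_0^{y_j}\frac{y^2\,\dd y}{(1+y^2)^{3/2}} .
\]
It follows that
\[
 \frac23\sum_j\frac{y_j^3}{(1+y_j^2)^{3/2}}\le I\le\frac23\eta^3S^3 .
\]
The right inequality gives $1/\eta\le SI^{-1/3}$. The left one gives, for $\frac12\le u\le\frac32$,
\[
 |\lambda''(u)|=2\sum_j\frac{uy_j^3}{(1+u^2y_j^2)^{3/2}}\le8\sum_j\frac{y_j^3}{(1+y_j^2)^{3/2}}\le12I .
\]

Use the extremal chain for $\eta$ and set $q(t)=\e^{\lambda(1)-\eta t}|\varDelta(t)|$. Then $\eta\int_0^\infty q\,\dd t\ge1$. For $|v|\le\frac12$, the bound~\eqref{eq:round} with parameter $(1+v)\eta$ and Taylor's theorem give $q(t)\le4\e^{v\eta(t-t_0)+6Iv^2}$. Taking $v=\pm I^{-1/2}$, we get
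\[
 q(t)\le4\e^6\,\e^{-\eta|t-t_0|/\sqrt I}.
\]
Let $N=\sqrt I\log(16\e^6\sqrt I)$. The times with $\eta|t-t_0|>N$ contribute at most $\frac12$ to $\eta\int q\,\dd t$. So some $t_1\ge0$ with $\eta|t_1-t_0|\le N$ has $q(t_1)\ge1/(4N)$. Since $\lambda(1)=\eta t_0+I$,
\[
 |\varDelta(t_1)|\ge\frac{\e^{-I-N}}{4N}.
\]

If $L$ exceeds an absolute constant, we can choose $I\ge4$ with $I+N+\log(32N)=L$. Then $|\varDelta(t_1)|\ge2\epsilon$, so $\topt\le t_0+N/\eta$. On the other hand, $T_m\ge(\lambda(1)-L)/\eta=t_0-(L-I)/\eta$. Therefore
\[
 \topt-T_m\le\big(2N+\log(32N)\big)SI^{-1/3}\le CSL^{1/6}\log L .
\]
In the remaining range $L$ is bounded and $L\ge\log8$, and (ii) follows from (i). \qed

\section{State transfer at the Connes time}\label{app:transfer}

This appendix proves Theorem~\ref{thm:transfer}. Part (i) follows from~\eqref{eq:oneway} and~\eqref{eq:cubic} by taking $\eta^3=3\log(1/\nu)/S^3$. We prove (ii) in four steps.

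\paragraph{The pulse.}
We use the following form of the Routh--Hurwitz criterion~\cite{Wall,Schwarz}. Every real monic polynomial of degree $K$ whose zeros lie in the open left half-plane equals $\det(s+M)$, where $M=\ii B+\gamma|K\rangle\langle K|$. Here $\gamma>0$, and $B$ is a Jacobi matrix on the sites $1,\dots,K$ with zero diagonal and hoppings $\beta_1,\dots,\beta_{K-1}>0$.

Apply this to $(s+1)^K$ and put $c_K=2\gamma\prod_l\beta_l^2$. Then
\[
 2\gamma|\langle K|\e^{-tM}|1\rangle|^2=c_K\frac{t^{2K-2}\e^{-2t}}{((K-1)!)^2}.
\]
The left side is $-\frac{\dd}{\dd t}\|\e^{-tM}|1\rangle\|^2$, so it has integral one. Hence $c_K=2^{2K-1}/\binom{2K-2}{K-1}$. The function
\[
 h(t)=c_K\frac{t^{2K-1}\e^{-t}}{(2K-1)!}
\]
has Laplace transform $c_K/(s+1)^{2K}$. By Stirling's formula, $h(2K-1)\to1$ as $K\to\infty$. Fix $K$ with $h(2K-1)>\nu$.

Suppose that (ii) is false. Then for each integer $k\ge1$ there is a profile with $d\ge kS$ for which no static diagonal reaches $\nu$ by the time $d+kS$. Rescale time so that $S=k^{-1/2}$. Then $d\to\infty$, and $m\to\infty$ because $d\le\tau\le mS$. All limits below are taken as $k\to\infty$.

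\paragraph{The delay line.}
Let the middle section consist of the sites from $n=2K$ to $n'=m-2K$, and let $d',\Gamma'$ be its distance and its function~\eqref{eq:Gamma}. Then $d'\le d$. Also $2d'\ge\tau-4KS$, by the choice $g_j\equiv\frac12$, so $d'\to\infty$.

Take a minimizer in~\eqref{eq:primal} for this section at $\eta=1$, and add $S$ to $x_n$ and to $x_{n'}$. Lemma~\ref{lem:cf}(b) gives a Jacobi matrix $J'$ with real load $Z'=1/(\e^{x_{n'}}-1)$ and real input value $Z=z_n=1/(1-\e^{-x_n})$ at $s=1$. Both $Z$ and $Z'$ are at most $2/S$. For $s\in\mathbb H$ define
\[
 G=\big(s+\ii J'+Z|n\rangle\langle n|+Z'|n'\rangle\langle n'|\big)^{-1}
\]
and
\[
 \mathcal R=2ZG_{nn}-1,\qquad\mathcal R'=2Z'G_{n'n'}-1,\qquad\mathcal T=2\sqrt{ZZ'}\,G_{n'n}.
\]
Let $z_j(s)$ and $x_j(s)$ be given by~\eqref{eq:cf} and~\eqref{eq:xj} on this section, with load $Z'$. Then
\[
 G_{nn}=\frac1{Z+z_n},\qquad G_{n'n}=G_{nn}\prod_{j=n}^{n'-1}\frac{-\ii b_j}{z_{j+1}},\qquad\frac{b_j^2}{|z_{j+1}|^2}=\e^{-x_j}\frac{\re z_j}{\re z_{j+1}} .
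\]
Also $Z'=\e^{-x_{n'}}\re z_{n'}$ and $1-|\mathcal R|^2=4Z\re z_n/|Z+z_n|^2$. The product telescopes to
\[
 |\mathcal T|^2=(1-|\mathcal R|^2)\,\e^{-\sum_jx_j(s)}\le(1-|\mathcal R|^2)\,\e^{-2\Gamma'(\re s)} .
\]
The same inequality holds with $\mathcal R'$, because $G$ is symmetric and $\Gamma'$ is unchanged when the section is reversed. By~\eqref{eq:cubic}, the analytic function $E_k(s)=\e^{sd'}\mathcal T(s)$ satisfies
\begin{equation}\label{eq:delay}
 |E_k(s)|^2\le\big(1-\max(|\mathcal R|^2,|\mathcal R'|^2)\big)\,\e^{(S\re s)^3/3}.
\end{equation}
At $s=1$ we have $\mathcal R=0$ and $\sum_jx_j=2\Gamma'(1)+2S$, so $|E_k(1)|\ge\e^{-S}$. By Montel's theorem, a subsequence of $E_k$ converges to an analytic function that is bounded by one and has modulus one at $s=1$. The maximum principle makes the limit a constant of modulus one. We pass to this subsequence. For each $s\in\mathbb H$, \eqref{eq:delay} now gives $\mathcal R,\mathcal R'\to0$. Since $d'\to\infty$, also $\mathcal T\to0$.

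\paragraph{The two ends.}
We use the sites $1,3,\dots,2K-1$ as barriers. Consider a barrier with adjacent hoppings $b,b'$, and give it the diagonal entry $\alpha=-bb'/\beta$. Eliminating it from $s+\ii J$ adds
\[
 \frac1{s+\ii\alpha}\begin{pmatrix}b^2&bb'\\bb'&b'^2\end{pmatrix}
\]
to the block of its two neighbors. We take $\beta=\beta_1,\dots,\beta_{K-1},\sqrt{\gamma Z}$ for the successive barriers. Since $b,b'\ge1/S$, in each case $|\alpha|\ge1/(\beta S^2)\to\infty$. For fixed $s$, the new off-diagonal entry is $\ii\beta[1+o(1)]$. The new diagonal terms are $b^2/(\ii\alpha)+O(\beta^2S^2)$ and $b'^2/(\ii\alpha)+O(\beta^2S^2)$.

The imaginary constants do not depend on $s$. We cancel them by choosing the diagonal entries at the sites $0,2,\dots,2K-2$ and by shifting the entry of $J'$ at $n$. The remainders are $o(1)$, and the one at site $n$ is $O(ZS^2)=o(Z)$. We treat the right end in the mirror-image way, with $Z'$ in place of $Z$. This defines the static matrix $J$.

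Now eliminate the interior of the middle section as well. Divide row $n$ and column $n$ by $\sqrt Z$, and row $n'$ and column $n'$ by $\sqrt{Z'}$. None of these operations changes the $(m,0)$ entry of the inverse. The middle section becomes
\[
 2\begin{pmatrix}1+\mathcal R&\mathcal T\\\mathcal T&1+\mathcal R'\end{pmatrix}^{-1}-1 ,
\]
with diagonal entries $1+o(1)$ and off-diagonal entries $-2\mathcal T[1+o(1)]$. The whole reduced matrix is tridiagonal of size $2K+2$. It converges to the direct sum of
\[
 \begin{pmatrix}s+\ii B&\ii\sqrt\gamma\,|K\rangle\\\ii\sqrt\gamma\,\langle K|&1\end{pmatrix}
\]
and its mirror image. Each summand has determinant $\det(s+M)=(s+1)^K$. The corner entry of the inverse of a tridiagonal matrix is, up to sign, the product of the subdiagonal entries divided by the determinant. Hence, for a constant $\zeta$ with $|\zeta|=1$,
\begin{equation}\label{eq:limit}
 \e^{sd'}\langle m|(s+\ii J)^{-1}|0\rangle\longrightarrow\frac{\zeta c_K}{(s+1)^{2K}}\qquad(s\in\mathbb H).
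\end{equation}

\paragraph{The time domain.}
Put $u_k(t)=\langle m|\e^{-\ii(d'+t)J}|0\rangle$ for $t\ge-d'$. The left side of~\eqref{eq:limit} is $\int_{-d'}^\infty\e^{-st}u_k(t)\,\dd t$. Equation~\eqref{eq:oneway} with $\eta=1/S$, together with $d'\le d$, gives $|u_k(t)|\le\e^{1/6+t/S}$. So the contribution of negative $t$ tends to zero.

We have $|u_k|\le1$, and the exponentials $\e^{-st}$ span a dense subspace of $L^1(0,\infty)$. Hence $u_k\to\zeta h$ weak-$*$ in $L^\infty(0,\infty)$, and
\[
 \liminf_k\ \sup_{0\le t\le2K}|u_k(t)|\ge h(2K-1)>\nu .
\]
For large $k$ we also have $d'+2K\le d+k^{1/2}=d+kS$. This contradicts the choice of the profiles. \qed

\section{Estimates for rough and random hoppings}\label{app:compare}

This appendix proves the two propositions of Section~\ref{sec:compare}, using test vectors on the two sides of Lemma~\ref{lem:dual}.

\subsection{Proof of Proposition~\ref{prop:compare}}

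The vector $p_j=\max(a_{j-1},a_j)$ is admissible, and its sum is $\tau+W_m$. This gives the upper bound.

Every admissible $p$ has $\sqrt{p_j}+\sqrt{p_{j+1}}\ge2\sqrt{a_j}$, and therefore
\[
 (\sqrt{p_j}-\sqrt{a_j})^2+(\sqrt{p_{j+1}}-\sqrt{a_j})^2\le p_j+p_{j+1}-2a_j .
\]
Sum over the bonds, add $p_0+p_m$ to both sides, and group the terms by site. For a minimizer this gives
\[
 2(2d-\tau)\ge\sum_{j=0}^m\Big[(\sqrt{p_j}-\sqrt{a_{j-1}})^2+(\sqrt{p_j}-\sqrt{a_j})^2\Big]\ge\frac12\sum_{j=0}^m(\sqrt{a_j}-\sqrt{a_{j-1}})^2 .
\]
Since $\sum_j(\sqrt{a_j}+\sqrt{a_{j-1}})^2\le4\tau$, the Cauchy--Schwarz inequality shows that the last sum is at least $W_m^2/\tau$. \qed

\subsection{Proof of Proposition~\ref{prop:disorder}}

Divide the chain into blocks of $\ell=\lceil\sigma^{-2/3}\rceil$ bonds, and index each block from zero. The test vectors below make i.i.d.\ bounded contributions in different blocks. By the strong law of large numbers it suffices to compare expectations in one block. Note that $1\le\mathbb Ea_j\le\e$.

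For the upper bound, set $u_0=0$ and $u_{j+1}=2\sigma\xi_j-u_j$. Take $p_j=\e^{u_j}$ for $j<\ell-1$, and $p_{\ell-1}=\max(\e^{u_{\ell-1}},a_{\ell-1}^2)$. Each block starts with the value one, so $p$ is admissible also between blocks. The $u_j$ are centered and uniformly bounded, with variance at most $4\sigma^2\ell$. Thus $\mathbb E\e^{u_j}=1+O(\sigma^2\ell)$, and the maximum at the last site adds $O(\sigma\sqrt\ell)$ in expectation. The expected block sum is at most
\[
 \ell+O(\sigma^2\ell^2+\sigma\sqrt\ell)=\ell\,[1+O(\sigma^{4/3})].
\]

For the lower bound, let $0<\kappa\le\frac14$ and put
\[
 w_j=\pm\kappa\sin(\pi j/\ell),\qquad g_j=\tfrac12-(-1)^jw_j\qquad(0\le j\le\ell).
\]
The sign may be chosen separately in each block, since $g_0=g_\ell=\frac12$. For $X,X'\ge\frac14$ we have $2\sqrt{XX'}\ge X+X'-(X-X')^2$. Hence~\eqref{eq:chain} gives
\[
 2f_j\ge a_j\big[1+(-1)^j(w_j+w_{j+1})-(w_{j+1}-w_j)^2\big].
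\]
With the better of the two signs,
\[
 2\sum_{j<\ell}f_j\ge\sum_{j<\ell}a_j+|Y|-\frac{\e\pi^2\kappa^2}\ell,\qquad Y=\kappa\sum_{j<\ell}(-1)^j\Big(\sin\frac{\pi j}\ell+\sin\frac{\pi(j+1)}\ell\Big)a_j .
\]
The coefficients in $Y$ telescope to zero, so we may replace $a_j$ by $a_j-\mathbb Ea_j$. Independence then gives $\mathbb EY^2=\Theta(\kappa^2\sigma^2\ell)$ and $\mathbb EY^4=O(\kappa^4\sigma^4\ell^2)$. By H\"older's inequality,
\[
 \mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge c\kappa\sigma\sqrt\ell\ge\frac{c\kappa}\ell .
\]
For a small fixed $\kappa$, the expected gain is at least $c'/\ell$ per block. Per bond this is $c'/\ell^2=\Theta(\sigma^{4/3})$. \qed

\begin{thebibliography}{99}
\bibitem{MKSI} S.~Matsuura, Y.~Kawamura, J.~Salfi, and S.~Iso, Krylov break times from an inhomogeneous Lieb--Robinson light cone, arXiv:2608.27399 (2026).
\bibitem{Connes} A.~Connes, \emph{Noncommutative Geometry}, Academic Press (1994).
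\bibitem{HochbruckLubich} M.~Hochbruck and C.~Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. 34, 1911 (1997).
\bibitem{Ruffinelli} J.~M.~Ruffinelli, E.~M.~Fortes, D.~A.~Wisniacki, and M.~Larocca, Phys. Rev. A 106, 042423 (2022).
\bibitem{QKL} S.~Matsuura, Y.~Kawamura, J.~Salfi, and S.~Iso, Quantum Krylov learning, arXiv:2610.00537 (2026).
\bibitem{Martinez} P.~Martinez-Azcona, M.~Meyer-M\"olleringhof, A.~del Campo, and A.~S.~Matsoukas-Roubeas, On information propagation in Krylov subspaces, arXiv:2610.03883 (2026).
\bibitem{BLS} G.~Bimonte, F.~Lizzi, and G.~Sparano, Distances on a lattice from non-commutative geometry, arXiv:hep-lat/9404007 (1994).
\bibitem{Besnard} F.~Besnard, Estimating noncommutative distances on graphs, arXiv:2105.09056 (2021).
\bibitem{CLPS} P.~Clare, C.-K.~Li, E.~Poon, and E.~Swartz, Noncommutative distances on graphs: an explicit approach via Birkhoff--James orthogonality, arXiv:2409.04146 (2024).
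\bibitem{Trabelsi} R.~Trabelsi, A.~F.~Reyes-Lega, and P.~Arrighi, Connes distance in discrete-time quantum walks, arXiv:2609.31488 (2026).
\bibitem{CombesThomas} J.~M.~Combes and L.~Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Commun. Math. Phys. 34, 251 (1973).
\bibitem{Davies} E.~B.~Davies, Analysis on graphs and noncommutative geometry, J. Funct. Anal. 111, 398 (1993).
\bibitem{WallWetzel} H.~S.~Wall and M.~Wetzel, Quadratic forms and convergence regions for continued fractions, Duke Math. J. 11, 89 (1944).
\bibitem{Akhiezer} N.~I.~Akhiezer, \emph{The Classical Moment Problem}, Oliver and Boyd (1965).
\bibitem{Yung} M.-H.~Yung, Quantum speed limit for perfect state transfer in one dimension, Phys. Rev. A 74, 030303 (2006).
\bibitem{Murphy} M.~Murphy, S.~Montangero, V.~Giovannetti, and T.~Calarco, Communication at the quantum speed limit along a spin chain, arXiv:1004.3445 (2010).
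\bibitem{Apollaro} T.~J.~G.~Apollaro, L.~Banchi, A.~Cuccoli, R.~Vaia, and P.~Verrucchi, 99\%-fidelity ballistic quantum-state transfer through long uniform channels, Phys. Rev. A 85, 052319 (2012).
\bibitem{Cirac} J.~I.~Cirac, P.~Zoller, H.~J.~Kimble, and H.~Mabuchi, Quantum state transfer and entanglement distribution among distant nodes in a quantum network, Phys. Rev. Lett. 78, 3221 (1997).
\bibitem{Wall} H.~S.~Wall, Polynomials whose zeros have negative real parts, Amer. Math. Monthly 52, 308 (1945).
\bibitem{Schwarz} H.~R.~Schwarz, Ein Verfahren zur Stabilit\"atsfrage bei Matrizen-Eigenwertproblemen, Z. Angew. Math. Phys. 7, 473 (1956).
\end{thebibliography}

\end{document}
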